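# Can smoothing manufacture quantile effects?

Claude

*Autonomous unpublished manuscript*

**Abstract** Convolution smoothing of the quantile regression objective moves the whole path of slope coefficients. We ask whether it can give that path a feature that the unsmoothed path lacks. With one regressor and a Gaussian or logistic kernel it cannot. For every sample or population and every bandwidth, the smoothed path is an order-preserving relabeling of the standard path with its jumps filled in. It therefore has no more sign changes, turning points or total variation. This property characterizes Pólya frequency kernels, and only the Gaussian kernel simplifies the path monotonically in the bandwidth. Every compactly supported kernel can inflate total variation by an arbitrary factor. With controls, the range of a coefficient is protected if and only if its regressor has a linear conditional mean given the controls. Otherwise, a regressor with no effect at any quantile can acquire a coefficient path of any shape. The population results also describe the effect of classical measurement error in the response.

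**JEL classification numbers** C14, C21

**Keywords** convolution-based smoothing, measurement error, quantile treatment effect, scale space, total positivity.

## 1 Introduction

A quantile regression (QR) is usually reported as a curve. One plots a slope against the quantile level and reads off whether the effect changes sign, grows along the distribution, or peaks somewhere in between.

The estimator of Koenker and Bassett (1978) draws this curve as a jagged step function. Fernandes, Guerre and Horta (2021, henceforth FGH) convolve the objective with a kernel and obtain a differentiable curve, which they describe as less irregular. They support this with a continuity theorem, a variance expansion and a figure. Later work, such as He, Pan, Tan and Zhou (2023), bounds the distance between the smoothed estimator and its target. Neither tells the reader whether a hump in the smoothed curve belongs to the data or was put there by the kernel. The answer is not obvious, because the kernel acts on residuals inside a minimization and not on the curve itself.

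This paper gives exact answers, valid at every bandwidth. First, with one regressor, a Pólya frequency kernel of order $r$ creates no up-and-down pattern of length $r$, and this condition is necessary. At infinite order, smoothing merely relabels the quantile levels in order. No model is assumed, so this holds for each sample. Second, Pólya frequency kernels are exactly those that never raise the total variation of the slope. Of the five kernels listed by He et al. (2023), the Gaussian and the logistic qualify, whereas the uniform, triangular and Epanechnikov kernels can raise it by any factor. Third, only the Gaussian kernel makes the path simpler each time the bandwidth grows. Fourth, we characterize the designs with controls in which smoothing cannot create an effect, and show that in all other designs it can create an effect of any shape. Fifth, even a randomized treatment loses the guarantee of monotonicity once a single control is present.

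Smoothing is equivalent to adding independent noise to the response. The closest earlier results come from that direction. Hausman, Liu, Luo and Palmer (2021) find that such noise compresses a monotone slope function in a correctly specified model with one regressor. Lewis and Thompson (1981) show that log-concave noise preserves the dispersive order, which in our terms is monotonicity of the slope of a binary regressor. These statements concern patterns of length one and two. We cover patterns of every length and arbitrary joint laws, and determine what survives with controls.

Our tools come from total positivity (Schoenberg, 1950, 1951; Karlin, 1968). Silverman (1981) and Chaudhuri and Marron (2000) use it to count the modes of *linear* Gaussian smoothers, and Babaud, Witkin, Baudin and Duda (1986) single out the Gaussian among linear filters. For minimizers of averaged losses, Karlin and Rubin (1956), Athey (2002) and Quah and Strulovici (2009) give conditions that preserve monotonicity. To go beyond monotonicity we prove a variation-diminishing inequality for several functions at once. Its proof borrows the view of totally positive matrices as corner cutting (Goodman and Micchelli, 1988). Finally, the linearity condition that emerges with controls is familiar from least squares (Angrist, 1998; Goldsmith-Pinkham, Hull and Kolesár, 2024) and from link-free regression (Li and Duan, 1989).

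Section 2 defines the patterns we track. Section 3 states the results, and Section 4 gives examples that can be checked by hand. Section 5 concludes. All proofs are in Appendix A.

## 2 Smoothed QR paths and their shapes

Write $X=(W',T)'$, where $T$ is the regressor of interest and $W$ holds the constant, as its first entry, and any controls. Partition coefficient vectors accordingly as $\beta=(\gamma',b)'$. Let $\rho_\tau(u)=u[\tau-\mathbb I(u<0)]$, let $k$ be a kernel with integral $K$, and put $k_h(u)=k(u/h)/h$.

### 2.1 Smoothing as noise

FGH replace $\rho_\tau(e)$ by $\int\rho_\tau(t)k_h(t-e)\,dt$. If $\xi$ has density $k$ and is independent of $(Y,X)$, their objective is, up to a constant,

$$R_h(\beta;\tau)=\mathbb E\big[\rho_\tau(Y+h\xi-X'\beta)-\rho_\tau(Y+h\xi)\big].$$

Kozek (2003) uses this representation without covariates. The case $h=0$ is standard QR. If $(Y,X)$ follows the empirical law of a sample, the minimizers are the estimators. If it follows the population law, they are the estimands, including those of QR with a mismeasured response.

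Let $B_h(\tau)$ be the set of coefficients of $T$ among the minimizers of $R_h(\cdot;\tau)$. We call $\tau\mapsto B_h(\tau)$, $\tau\in(0,1)$, the *path*. When the minimizer is unique, as it is for $h>0$ and an everywhere positive kernel, we denote it by $\beta_h(\tau)=(\gamma_h(\tau)',b_h(\tau))'$.

### 2.2 Zigzags

We track statements such as "the slope is above 2, later below 1, and later still above 1.5". A *zigzag of length $m$* consists of alternating signs $s_1,\dots,s_m\in\{-1,1\}$ and thresholds $c_1,\dots,c_m$ with $s_j(c_j-c_{j+1})\ge0$. A path $B$ *traces* it if there are levels $\tau_1<\dots<\tau_m$ such that

$$s_j(b-c_j)>0\qquad\text{for all }b\in B(\tau_j),\quad j=1,\dots,m.$$

Write $B\preceq_r B'$ if $B'$ traces every zigzag of length at most $r$ that $B$ traces. Write $B\preceq B'$ if this holds for all $r$.

For single-valued paths, $B\preceq_1B'$ confines $B$ to the closed interval spanned by $B'$. Under $\preceq_2$, $B$ inherits monotonicity, and under $\preceq_3$ it inherits single-peakedness. Under $\preceq$, it has no more turning points than $B'$ and crosses no level more often.

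Let $V(B)$ be the supremum of $\sum_j|c_{j+1}-c_j|$ over the zigzags that $B$ traces. This is the total variation for a single-valued path, and the sum of the absolute jumps for a step path that is unique between its jumps. Clearly $B\preceq B'$ implies $V(B)\le V(B')$.

## 3 Shape theory

### 3.1 Assumptions

**Assumption K** The kernel $k$ is a probability density.

**Assumption S** There are no controls ($W=1$), and $T$ is integrable and nondegenerate.

**Assumption X** The vector $X$ is bounded and $\mathbb E[XX']$ is nonsingular.

**Assumption Q** $Y=X'\beta(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$, and $u\mapsto x'\beta(u)$ is nondecreasing for every $x$ in the support of $X$.

Assumption K holds throughout and makes the objective convex. Under S or X the objective is also coercive, so $B_h(\tau)$ is a nonempty compact interval. Assumption S allows discrete responses, misspecification and weighted samples. For instance, it covers the propensity-weighted quantile treatment effects of Firpo (2007).

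Under Q we speak of a *model* and write $b(u)$ for the true coefficient of $T$. A model is *regular* if $\beta$ is smooth, the conditional density is continuous and positive on $\mathbb R\times\operatorname{supp}(X)$, and this density and all its derivatives in $y$ are bounded and vanish at infinity. Regular models meet the smoothness conditions of FGH.

A density is a *Pólya frequency function of order $r$*, or $PF_r$, if $\det[k(a_i-t_j)]_{i,j\le m}\ge0$ for all $m\le r$, $a_1<\dots<a_m$ and $t_1<\dots<t_m$. Every density is $PF_1$, and $PF_2$ means log-concave. The Gaussian, logistic and Laplace densities are $PF_\infty$ (Karlin, 1968).

### 3.2 One regressor

**Theorem 1** *Let $1\le r\le\infty$ and $h>0$. If $k$ is $PF_r$, then $B_h\preceq_rB_0$ for every law satisfying Assumption S. Conversely, if $k$ is continuous and $B_h\preceq_rB_0$ for every sample with a binary regressor, then $k$ is $PF_r$.*

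Thus no kernel moves the slope outside its unsmoothed range, and no log-concave kernel destroys monotonicity. At infinite order the conclusion takes a more concrete form.

**Corollary 1** *Let Assumption S hold, and let $k$ be positive and $PF_\infty$. Let $\bar b:[0,1]\to[-\infty,\infty]$ be a continuous curve that runs through the standard path in order, meaning that $\bar b(\iota(\tau))\in B_0(\tau)$ for some nondecreasing $\iota$ and all $\tau$. Then, for each $h>0$, there is a nondecreasing $\sigma_h:(0,1)\to[0,1]$ such that*

$$b_h(\tau)=\bar b\big(\sigma_h(\tau)\big)\qquad\text{for all }\tau\in(0,1).$$

For a sample, take $\bar b$ to be the standard step function with its jumps filled in. For a population whose slope extends continuously to $[0,1]$, take the slope itself. The smoothing bias is then entirely a matter of labels: the smoothed slope reports true slopes in their true order, possibly skipping some. The same holds for the bias from Gaussian measurement error of any variance.

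### 3.3 The choice of kernel

One might hope that the weaker goal of reducing total variation admits more kernels. It does not.

**Theorem 2** *Fix $h>0$. The inequality $V(B_h)\le V(B_0)$ holds for every sample satisfying Assumption S if and only if $k$ agrees almost everywhere with a $PF_\infty$ density. If $k$ has compact support, then for every $C$ there is a sample with $V(B_h)>C\,V(B_0)$.*

The next result compares two bandwidths with each other.

**Theorem 3** *The relation $B_{h'}\preceq B_h$ holds for all $0\le h<h'$ and all laws satisfying Assumption S if and only if $k$ is Gaussian.*

With the Gaussian kernel, then, the total variation of the estimated slope, its number of turning points and its number of crossings of any level are nonincreasing in $h$, sample by sample. A pattern that disappears at one bandwidth never returns at a larger one.

### 3.4 Controls

Let $\tilde T$ be the residual of the least squares projection of $T$ on $W$. The decisive condition is that $\mathbb E[T\mid W]$ be linear in $W$:

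$$\mathbb E[\tilde T\mid W]=0.\tag{L}$$

It holds if $T$ is randomized or if the controls are saturated.

**Theorem 4** *Let Assumption X hold and fix $h>0$.*

*(a) If (L) holds, then $B_h\preceq_1 b$ for every kernel and every model. In particular, $\inf_ub(u)\le b_h(\tau)\le\sup_ub(u)$ whenever the minimizer is unique.*

*(b) Suppose that (L) fails and $k$ is standard Gaussian. Let $\psi$ be any continuous function on a compact interval $I\subset(0,1)$, and let $\epsilon>0$. There are a regular model with $b\equiv0$ and a constant $\lambda>0$ such that $\sup_{\tau\in I}|b_h(\tau)/\lambda-\psi(\tau)|<\epsilon$.*

FGH and Kaplan and Sun (2017) observe that, with iid errors, the leading bias falls on the intercept alone. Part (a) shows that under (L) a constant coefficient has no bias at all, however the other coefficients vary with the level. Without (L), that variation leaks into the coefficient of $T$. When $T$ is not a function of $W$, adding $\mathbb E[T\mid W]$ to the controls restores (L) and keeps the model correct.

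Applying Theorem 4 to all contrasts at once gives a statement about the slope vector.

**Corollary 2** *Let Assumption X hold with at least two nonconstant regressors, let $k$ be standard Gaussian, and fix $h>0$. The smoothed slope vector lies in the closed convex hull of the true slope vectors, at every level and in every regular model, if and only if the nonconstant regressors are elliptically distributed.*

Condition (L) protects the range of the coefficient but not the order of its values.

**Theorem 5** *Let Assumption X hold with at least one nonconstant control, and suppose that $\mathbb V(T\mid W)>0$ almost surely. Let $k$ be standard Gaussian and fix $h>0$. There is a regular model in which $b$ is nondecreasing but $b_h(\tau_1)>b_h(\tau_2)$ for some $\tau_1<\tau_2$.*

For the Gaussian kernel and designs with $\mathbb V(T\mid W)>0$, the classification is therefore complete. Without controls, smoothing creates no zigzag. With controls and (L), it creates none of length one but can create one of length two. Without (L), it can create any shape.

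### 3.5 Inference

In the setting of Theorem 1, suppose that a simultaneous confidence band for $b_h$ forces a zigzag of length at most $r$. Whenever the band covers $b_h$, the unsmoothed population path traces that zigzag too. Such qualitative conclusions need no undersmoothing. With controls, (L) decides whether the confidence interval of FGH can be trusted for an irrelevant regressor.

**Corollary 3** *Let Assumption X hold, let $k$ be standard Gaussian, and let the data be iid. Take deterministic bandwidths $h_n\to0$ with $nh_n^4\to\infty$, such as the rule-of-thumb order $n^{-1/5}$. Under (L), the Wald interval of FGH for $b(\tau)$ has its nominal asymptotic coverage in every regular model with constant $b$. If (L) fails, there is a Gaussian location-scale model with $b\equiv0$ in which its coverage tends to zero at every $\tau\ne1/2$.*

### 3.6 Extension to fitted quantiles

FGH remark that the smoothed fits in their illustration need no rearrangement. Fitted values, however, are less well protected than the slope. Smoothing can make correctly ordered quantile lines cross.

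**Proposition 1** *Let Assumptions S and X hold, let $k$ be standard Gaussian, and fix $h>0$. Let $z_0<z_1$ be the endpoints of the support of $T$, and put $\mu=\mathbb ET$. The fit $\tau\mapsto(1,z)\beta_h(\tau)$ is nondecreasing for every $z\in[z_0,z_1]$ and every regular model if and only if $T\in\{z_0,\mu,z_1\}$ almost surely.*

## 4 Numerical examples

**A hump becomes a dip.** Take treated outcomes $0,5,5$ and untreated outcomes $2,2,7$. The standard slope equals $-2$, $3$ and $-2$ on the three thirds of $(0,1)$. Use the uniform kernel on $[-1,1]$ with $h=7/2$. The smoothed slope is the difference of the two smoothed quantile functions, and it interpolates linearly between the following values.

| $21\tau$ | 0 | 5 | 10 | 11 | 16 | 21 |
|---|---|---|---|---|---|---|
| $b_h(\tau)$ | $-2$ | $1/2$ | $-1/3$ | $-1/3$ | $1/2$ | $-2$ |

One peak has become two, and two sign changes have become four. By Theorem 1, this cannot happen with a Gaussian or logistic kernel at any bandwidth.

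**An irrelevant regressor acquires an effect.** Let $Z$ take the values $0,1,2$, let $Y=Z\,\Phi^{-1}(U)$, and regress on $(1,Z,Z^2)$ with the Gaussian kernel. The regression is saturated, so it fits the smoothed quantiles $\sqrt{z^2+h^2}\,\Phi^{-1}(\tau)$ exactly. The true coefficient of $Z^2$ is zero. The smoothed one is $\frac12\big(h-2\sqrt{1+h^2}+\sqrt{4+h^2}\big)\Phi^{-1}(\tau)$, or about $0.20\,\Phi^{-1}(\tau)$ at $h=1$.

**A control reverses the order.** Let $Z$ and $T$ be independent fair coins, with $W=(1,Z)'$. Let $Y=\alpha(U)Z+\epsilon\,\mathbb I(U>2/3)T$, where $\alpha$ equals $-M$, $0$ and $M$ on the three thirds of $(0,1)$. The true effect of $T$ is nondecreasing. With the Gaussian kernel, formula (5) below shows that $b_h(1/3)/\epsilon\to1/3$ and $b_h(1/2)/\epsilon\to1/4$ as $\epsilon\downarrow0$ and then $M\to\infty$.

## 5 Concluding remarks

Among second-order kernels, the usual expansions make the choice look like a matter of constants. For the shape of the slope path it is qualitative, and it favors the Gaussian. With one regressor, every zigzag of a Gaussian-smoothed path is present in the standard path. With controls, the design decides how much of this guarantee remains.

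Three limits should be kept in mind. The comparisons involve all of $(0,1)$, so a pattern seen on a subinterval may originate outside it. The spurious features in Theorems 4(b) and 5 may be small, and those of Theorem 5 may occur at extreme levels. Lastly, we do not treat higher-order kernels, whose objective need not be convex.

## Appendix A Proofs of main results

Let $S(G)$ denote the number of sign changes of a function $G$, ignoring zeros. When only one bandwidth is involved, we may rescale $Y$ so that $h=1$.

### A.1 Inheritance of zigzags

In Sections A.1 and A.2 we center $T$, which leaves slopes unchanged. Put

$$F(t,c)=\Pr(Y\le t+cT),\qquad g(t,c)=\mathbb E[T\,\mathbb I(Y\le t+cT)].$$

The function $g$ is bounded, right-continuous in $t$ and nondecreasing in $c$. Replacing $Y$ by $Y+h\xi$ replaces $g(\cdot,c)$ by $k_h*g(\cdot,c)$.

**Lemma 1** *If $s_jg(t_j,c_j)<0$ for some $t_1<\dots<t_m$ and all $j$, then $B_0$ traces the zigzag $(s_j,c_j)_{j\le m}$. The converse holds if $Y-cT$ has no atoms for any $c$.*

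**Proof** We first record two facts. For any two points $(t,c)$ and $(t',c')$, with corresponding values $F,g$ and $F',g'$,

$$(F'-F)(t'-t)+(g'-g)(c'-c)\ge0.$$

Indeed, the left side is the expectation of $[\mathbb I(Y\le t'+c'T)-\mathbb I(Y\le t+cT)][(t'+c'T)-(t+cT)]$. Suppose that $s_jg(t_j,c_j)<0$ for all $j$. For consecutive points the second product is then nonpositive. Hence, with $u_j=F(t_j,c_j)$,

$$(u_{j+1}-u_j)(t_{j+1}-t_j)\ge0.\tag{1}$$

Next, suppose that $t$ is not an atom of $Y-cT$ and that $u=F(t,c)\in(0,1)$. Then $R_0(\cdot;u)$ has gradient $(0,g(t,c))$ at $(t,c)$. If this point is not a minimizer, convexity gives

$$g(t,c)(b-c)<0\qquad\text{for all }b\in B_0(u).\tag{2}$$

For the direct statement, move each $t_j$ slightly to the right so as to avoid atoms. Since $g(t_j,c_j)\ne0$, we have $u_j\in(0,1)$, and $(t_j,c_j)$ is not a minimizer. By (2), $s_j(b-c_j)>0$ on $B_0(u_j)$. By (1), $u_j\le u_{j+1}$. Equality is impossible, because consecutive requirements of a zigzag are incompatible.

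For the converse, choose $t_j$ with $F(t_j,c_j)=\tau_j$. Since $c_j\notin B_0(\tau_j)$, (2) gives $s_jg(t_j,c_j)<0$. By (1), $t_j\le t_{j+1}$. Equality would contradict the monotonicity of $g$ in $c$. ∎

The classical variation-diminishing property is the case $G_{j+1}=-G_j$ of the next lemma.

**Lemma 2** *Let $k$ be $PF_m$, and let $G_1,\dots,G_m$ be bounded measurable functions with $G_j+G_{j+1}\le0$. Suppose that $(k*G_j)(a_j)>0$ for some $a_1<\dots<a_m$ and all $j$. Then there are $t_1<\dots<t_m$ with $G_j(t_j)>0$ for all $j$.*

**Proof** Apply the strong law of large numbers to draws from a positive density. This yields points $y_1<\dots<y_N$, with $N\ge m$, and weights $\omega_l>0$ such that

$$\sum_{l=1}^NA_{jl}G_j(y_l)>0\quad(j=1,\dots,m),\qquad A_{jl}=\omega_lk(a_j-y_l).\tag{3}$$

Append zero rows to make $A$ square. All its minors are nonnegative. Every such matrix is a limit of products of upper or lower bidiagonal matrices with nonnegative entries (Whitney, 1952; Loewner, 1955). The inequalities in (3) are strict, so we may assume that $A$ is such a product.

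Let $\mathcal C=\{v\in\mathbb R^m:v_j+v_{j+1}\le0\text{ for all }j<m\}$, a convex cone. Call a sequence $v^1,\dots,v^N$ in $\mathcal C$ *blocked* if there are labels $1\le\ell_1\le\dots\le\ell_N\le m$ with $v^l_{\ell_l}\le0$ for every $l$.

Suppose that the conclusion fails. We claim that the sequence $v^l=(G_1(y_l),\dots,G_m(y_l))$ is blocked. Start from $\ell_0=1$. Set $\ell_l=\ell_{l-1}$ if $v^l_{\ell_{l-1}}\le0$, and $\ell_l=\ell_{l-1}+1$ otherwise. The label never reaches $m+1$, since the points at which it increased would then satisfy the conclusion. When it increases, $v^l_{\ell_l}\le-v^l_{\ell_{l-1}}<0$. This proves the claim.

Now let $x$ be a nonnegative combination of two neighbors $v^l,v^{l+1}$ in any blocked sequence. Then $x\in\mathcal C$, and $x_\ell\le0$ for some $\ell\in[\ell_l,\ell_{l+1}]$. If the two labels agree, their common value works. If they differ, one of $\ell_l$ and $\ell_l+1$ works, because $x\in\mathcal C$. A nonnegative bidiagonal matrix therefore maps blocked sequences to blocked sequences.

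It follows that $x^i=\sum_lA_{il}v^l$ is blocked, with labels $\ell'_i$, say. The nondecreasing map $i\mapsto\ell'_i$ of $\{1,\dots,m\}$ into itself has a fixed point $j$. Then $x^j_j\le0$, which contradicts (3). ∎

**Proof of Theorem 1** Let $B_h$ trace a zigzag of length $m\le r$, and put $G_j=-s_jg(\cdot,c_j)$. Monotonicity of $g$ in $c$ gives

$$G_j+G_{j+1}=s_j[g(\cdot,c_{j+1})-g(\cdot,c_j)]\le0.$$

The converse in Lemma 1, applied to $Y+h\xi$, gives $a_1<\dots<a_m$ with $(k_h*G_j)(a_j)>0$. Lemma 2 gives $t_1<\dots<t_m$ with $G_j(t_j)>0$. By Lemma 1, $B_0$ traces the zigzag.

For necessity, take $h=1$. Let $G\not\equiv0$ be a right-continuous, integer-valued step function with compact support and jumps $d_l$ at $y_l$. Place $|d_l|$ observations at $(T,Y)=(\operatorname{sign}d_l,y_l)$. This sample has a centered regressor, and $g(\cdot,0)$ is a positive multiple of $G$. By Lemma 1 and the hypothesis, every alternating sign sequence of length at most $r$ taken by $k*G$ is also taken by $G$.

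We use induction on $m\le r$, the case $m=1$ being trivial. Assume that the determinants of order $m-1$ are nonnegative, and let $A=[k(a_i-t_j)]$ be nonsingular of order $m$. Let $x$ be a rational vector such that $Ax$ strictly alternates in sign. Take for $G$ a positive multiple of $\sum_jx_j\mathbb I_{[t_j,t_j+\delta)}$ with integer values. For small $\delta$, the numbers $(k*G)(a_i)$ have the signs of $Ax$, so $x$ has those signs too.

By continuity, $A^{-1}$ maps the closed alternating orthant into itself, so $(-1)^{i+j}(A^{-1})_{ij}\ge0$. These numbers are the minors of order $m-1$ divided by $\det A$, and they are not all zero. Hence $\det A>0$. ∎

**Remark** The converse in Lemma 1 holds for every law. Indeed, $R_0$ is coercive, and $|R_h-R_0|\le2h\,\mathbb E|\xi|$. A zigzag traced by $B_0$ is therefore traced by the Gaussian-smoothed path for small $h$. The first paragraph of the last proof then supplies the points $t_j$.

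**Proof of Corollary 1** We first construct $\sigma_h$ on a finite set $\tau_1<\dots<\tau_N$. If the values $b_h(\tau_i)$ are all equal, zigzags of length one place their common value in the range of $\bar b$, and a constant $\sigma_h$ works.

Otherwise, split the values into monotone runs whose end values $v_1,\dots,v_m$ alternately rise and fall strictly. Let $s_j=1$ at peaks and $s_j=-1$ at troughs. Apply Theorem 1 with $c_j=v_j-s_j\epsilon$ and let $\epsilon\downarrow0$. Compactness gives $u_1\le\dots\le u_m$ in $[0,1]$ with $s_j(\bar b(u_j)-v_j)\ge0$. Send each $\tau_i$ in the $j$th run to the first point of $[u_j,u_{j+1}]$ at which $\bar b$ equals $b_h(\tau_i)$, assigning shared endpoints to the later run. By the intermediate value theorem, this map is well defined and nondecreasing.

The maps that work on a given finite set thus form a nonempty closed subset of the compact space $[0,1]^{(0,1)}$. These subsets have the finite intersection property, so one map works on all of $(0,1)$. ∎

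### A.2 The choice of kernel

**Lemma 3** *Let $h=1$. Let $G$ be bounded with finitely many discontinuities and $S(G)<\infty$, and let $1\le m\le S(k*G)$ be an integer. For every $\epsilon>0$ there is a sample with $V(B_0)\le2S(G)+1+\epsilon$ and $V(B_h)\ge2m-\epsilon$.*

**Proof** Let $G_N(t)$ be $NG(\lfloor Nt\rfloor/N)$ rounded toward zero for $t\in[-N,N)$, and zero elsewhere. Then $S(G_N)\le S(G)$, and $G_N/N\to G$ boundedly almost everywhere. Hence $S(k*G_N)\ge m$ for large $N$. We may thus assume that $G$ is an integer-valued step function with compact support and jumps $d_1,\dots,d_J$ at points $y_l\in[-L,L]$.

Fix an integer $d>\sum_l|d_l|$ and let $M$ be a large integer. Place $M^2|d_l|$ observations at $(T,Y)=(\operatorname{sign}(d_l)/M,\,y_l)$. Place $d$ observations at each of $(M,M)$ and $(-M,M)$. The regressor is centered, and

$$\frac nM\,g(t,c)=\sum_ld_l\,\mathbb I\Big(y_l-\frac{c\operatorname{sign}d_l}{M}\le t\Big)+d\operatorname{sign}(c)\,\mathbb I\big(M(1-|c|)\le t<M(1+|c|)\big).\tag{4}$$

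For fixed $a$ and $|c|<1$, the convolution of (4) with $k$, evaluated at $a$, tends to $(k*G)(a)$ as $M\to\infty$. Choose $m+1$ ordered points at which $k*G$ has alternating signs $-s_j$, and let $c_j=s_j(1-\eta)$ for a small $\eta>0$. By Lemma 1, $B_h$ traces this zigzag for large $M$. So $V(B_h)\ge2m(1-\eta)$.

Now take any zigzag traced by $B_0$. If $c$ lies strictly between $c_j$ and $c_{j+1}$ for $i\ge1$ indices $j$, then $B_0$ traces a zigzag of length $i+1$ with all thresholds equal to $c$. By the Remark, $i\le S(g(\cdot,c))$. Integrating over $c$ gives $V(B_0)\le\int S(g(\cdot,c))\,dc$. Put $\delta=(L+1)/M$. For large $M$ there are three cases.

- If $|c|\le1-\delta$, the first term of (4) takes the values of $G$ in the same order, and the second term is supported to its right. There are $S(G)$ sign changes for one sign of $c$ and $S(G)+1$ for the other.
- If $|c|\ge1+\delta$, the second term dominates the first throughout the support of the first. There is no sign change.
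- The remaining values of $c$ have measure $4\delta$ and give at most $J+2$ sign changes.

Hence $V(B_0)\le2S(G)+1+4\delta(J+2)$. Take $\eta$ small and then $M$ large. ∎

**Proof of Theorem 2** Sufficiency follows from Theorem 1. Schoenberg (1950) proves that a density satisfies $S(k*G)\le S(G)$ for all bounded continuous $G$ only if it agrees almost everywhere with a $PF_\infty$ density. For any other $k$, apply Lemma 3 to a violating $G$, with $m=S(G)+1$ and $\epsilon<1/2$.

Now let $k$ be supported in $[-L,L]$. Its transform $\hat k(z)=\int e^{-zt}k(t)\,dt$ is entire of exponential type. If it had no zero, it would be an exponential by Hadamard's theorem, contradicting the Riemann–Lebesgue lemma. It is positive on the real axis, so it has a zero $\alpha+i\omega$ with $\omega>0$. For $\Omega>\omega$ with $\hat k(\alpha+i\Omega)\ne0$, let

$$G(t)=e^{\alpha t}\Big(\cos\omega t+\frac{\omega}{2\Omega}\cos\Omega t\Big)\mathbb I(|t|\le L+1).$$

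The factor in parentheses can vanish only where $|\cos\omega t|\le1/2$, and it is strictly monotone on each such interval. So $S(G)$ is bounded uniformly in $\Omega$. On $[-1,1]$, however,

$$(k*G)(a)=\frac{\omega}{2\Omega}\,e^{\alpha a}\operatorname{Re}\big[e^{i\Omega a}\hat k(\alpha+i\Omega)\big],$$

so $S(k*G)\to\infty$ as $\Omega\to\infty$. Lemma 3 completes the proof. ∎

**Proof of Theorem 3** If $k$ is Gaussian, then $h'\xi$ has the law of $h\xi$ plus an independent Gaussian variable. Apply Theorem 1 to the law of $(Y+h\xi,T)$.

The converse adapts Schoenberg's test on polynomials. Taking $h=0$ and using Theorem 2, we may assume that $k$ is $PF_\infty$. By Schoenberg (1951), $\hat k=1/\Psi$ on a strip around the imaginary axis, where

$$\Psi(z)=e^{-\nu z^2+\delta z}\prod_j(1+\delta_jz)e^{-\delta_jz},\qquad\nu\ge0,\quad\delta,\delta_j\in\mathbb R,\quad\sum_j\delta_j^2<\infty.$$

In particular, $|\Psi(z)|\le Ce^{C|z|^2}$, and $|\Psi(i\omega)|$ is nondecreasing in $|\omega|$. It suffices to show that $\Psi$ has no zeros.

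Let $p$ be a real polynomial of degree $N$, and put $f_L(t)=p(t)e^{-t^2/L}$. For large $L$, the growth bound and Cauchy's estimates make $\Psi(i\omega)\hat f_L(i\omega)$ a Schwartz function. So $f_L=k*G_L$ for a real Schwartz function $G_L$. Let $Y$ have density proportional to $|G_L'|$, and let $T=\operatorname{sign}G_L'(Y)$. Then $\mathbb ET=0$, and $g(\cdot,0)$ is a positive multiple of $G_L$. For $\lambda>1$, the hypothesis and Lemma 1 give

$$S(k_\lambda*G_L)\le S(k*G_L)=S(p).$$

The transform of $k_\lambda*G_L$ is $\Lambda\hat f_L$, where $\Lambda(z)=\Psi(z)/\Psi(\lambda z)$. On the imaginary axis $\Lambda$ is smooth and bounded, so it differs from its Taylor polynomial of degree $N$ by at most $C|\omega|^{N+1}$. Moreover, $\int|\omega|^{N+1}|\hat f_L(i\omega)|\,d\omega=O(L^{-1/2})$. Hence $k_\lambda*G_L\to\Lambda(\partial)p$ pointwise as $L\to\infty$, where $\partial$ denotes differentiation. It follows that $S(\Lambda(\partial)p)\le S(p)$.

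Let $q$ have degree $N$ and $N$ simple real roots, and take $p=(1/\Lambda)(\partial)q$. Then $p$ has only real roots. Letting $q\to t^N$ shows that $(1/\Lambda)(\partial)t^N$ has only real roots for every $N$. A real power series with this property is entire (Pólya and Schur, 1914). So $\Psi(\lambda z)/\Psi(z)$ is entire for every $\lambda>1$. One zero of $\Psi$ would then produce a half-line of zeros, which is impossible. ∎

### A.3 Controls

For the Gaussian kernel and $h=1$, the vector $\beta_h(\tau)$ is the unique solution of

$$\mathbb E\big[X\{\Phi(X'\beta-Y)-\tau\}\big]=0.$$

The Jacobian is positive definite, so the implicit function theorem applies to the perturbations below. The equation remains valid with $\tilde T$ in place of the leading $X$. Let $e_1$ be the coefficient vector of the constant. A *step model* is one in which $\beta$ is a step function with finitely many steps.

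**Lemma 4** *For every step model there are regular models whose Gaussian-smoothed coefficients converge to those of the step model, uniformly on compact subsets of $(0,1)$. If $b$ is zero, or nondecreasing, the same holds in the approximating models.*

**Proof** Let $\beta^\delta$ be the convolution of $\beta\circ\Phi$ with a smooth density supported in $[-\delta,\delta]$. Put $Y^\delta=X'\beta^\delta(N)+\delta N$, where $N=\Phi^{-1}(U)$. As a function of $N$, this has slope at least $\delta$, has bounded derivatives of all positive orders, and is affine for large $|N|$. So the model is regular, and the stated properties of $b$ are kept.

Since $\mathbb E|Y^\delta-Y|\to0$, the smoothed objectives converge uniformly. The limit objective is convex and jointly continuous, with a unique minimizer that is continuous in $\tau$. The minimizers therefore converge as claimed. ∎

**Proof of Theorem 4** (a) Suppose that $b(u)\le c$ for all $u$. Let $\bar\gamma$ minimize the objective with the coefficient of $T$ fixed at $c$. The gradient at that point is $(0,\Delta)$, where

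$$\Delta=\mathbb E\Big[\tilde T\,K\Big(\frac{W'(\bar\gamma-\gamma(U))+T(c-b(U))}{h}\Big)\Big].$$

Given $(W,U)$, both factors are nondecreasing in $T$, and the first has mean zero by (L). So $\Delta\ge0$. If all of $B_h(\tau)$ exceeded $c$, convexity would give $\Delta<0$, as in (2). The lower bound is symmetric.

(b) Since $W$ is bounded and (L) fails, $\tilde T$ is not orthogonal to all polynomials in $W$. Let $j\ge2$ be the least degree at which orthogonality fails. Powers of linear forms span the polynomials, so some $Z=v'W$ satisfies $\mu_j:=\mathbb E[\tilde TZ^j]\ne0$.

Take finitely many distinct $t_l\ne0$ and weights $p_l>0$. Independently of $X$, set $Y=t_l+\delta Z$ with probability $\eta p_l$, and $Y=0$ otherwise. For small $\delta$ these affine functions are ordered on the support of $X$, so this is a step model with $b\equiv0$. At $\eta=0$ the solution is $ae_1$, where $a=\Phi^{-1}(\tau)$. Differentiating in $\eta$ and then expanding in $\delta$ gives, uniformly on $I$,

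$$\lim_{\eta\downarrow0}\frac{b_h(\tau)}\eta=-\frac{\sum_lp_l\,\mathbb E[\tilde T\,\Phi(a-t_l-\delta Z)]}{\phi(a)\,\mathbb E\tilde T^2}=-\frac{(-\delta)^j\mu_j}{j!\,\mathbb E\tilde T^2}\,\frac{\sum_lp_l\phi^{(j-1)}(a-t_l)}{\phi(a)}+O(\delta^{j+1}).$$

The sums $\sum_lp_l\phi^{(j-1)}(\cdot-t_l)$ are dense in the continuous functions on $\Phi^{-1}(I)$. Otherwise, the Hahn–Banach theorem would give a nonzero signed measure $\pi$ on that interval with $\int\phi^{(j-1)}(a-t)\,\pi(da)\ge0$ for all $t$. Since $j\ge2$, this function of $t$ integrates to zero, and so vanishes identically. Taking Fourier transforms gives $\pi=0$, a contradiction.

Choose $(p_l,t_l)$ so that the coefficient of $\delta^j$ above is within $\epsilon/2$ of $\psi$. Then choose $\delta$ small, then $\eta$ small, and put $\lambda=\eta\delta^j$. Lemma 4 provides the regular model. ∎

**Proof of Corollary 2** By equivariance, assume that the vector $\tilde X$ of nonconstant regressors has mean zero and identity covariance. Membership of a closed convex hull can be checked one unit direction $v$ at a time. The component of the slope vector along $v$ is the coefficient of $T=v'\tilde X$, with the coordinates of $\tilde X$ in $v^\perp$ as controls. Here $\tilde T=T$.

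By Theorem 4, the stated property holds if and only if $\mathbb E[v'\tilde X\,e^{iu'\tilde X}]=0$ whenever $u\perp v$. This says that the characteristic function of $\tilde X$ has no tangential derivative on any sphere centered at the origin. That is equivalent to spherical symmetry, as in Eaton (1986). ∎

**Proof of Theorem 5** By Theorem 4(b), we may assume (L). Consider step models $Y=W'\gamma(U)+\epsilon\zeta(U)T$. At $\epsilon=0$, Theorem 4(a) gives $b_h\equiv0$. Differentiate $\mathbb E[\tilde T\,\Phi(X'\beta_h-Y)]=0$ in $\epsilon$. By (L), the term involving the derivative of $\gamma_h$ vanishes, and $\mathbb E[\tilde TT\mid W]=\mathbb E[\tilde T^2\mid W]$. Therefore

$$\lim_{\epsilon\downarrow0}\frac{b_h(\tau)}\epsilon=\frac{\mathbb E\big[\tilde T^2\zeta(U)\,\phi\big(W'\gamma_h(\tau)-W'\gamma(U)\big)\big]}{\mathbb E\big[\tilde T^2\phi\big(W'\gamma_h(\tau)-W'\gamma(U)\big)\big]},\tag{5}$$

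where $\gamma_h$ is evaluated at $\epsilon=0$. We construct a model in which this ratio falls between two levels.

Let $Z$ be a nonconstant entry of $W$. For $\kappa\ge1$, let $\theta_\kappa$ solve

$$\mathbb E\big[W\{e^{W'\theta}+\Phi(-Z)-\kappa\}\big]=0.\tag{6}$$

The left side is the gradient of a strictly convex function, which is coercive because $\kappa-\Phi(-Z)$ is bounded away from zero. So $\theta_\kappa$ exists and is unique. The variable $H=W'\theta_1$ is nonconstant, since otherwise (6) would give $\operatorname{Cov}(Z,\Phi(Z))=0$. Dividing (6) by $\kappa$ and using the inverse function theorem shows that $\theta_\kappa-(\ln\kappa)e_1\to0$ as $\kappa\to\infty$.

Fix $C>\sup H$. Let $W'\gamma(U)$ equal $Z-M$ with probability $\Phi(-M)$, equal $(C-H)/M$ with probability $\eta$, and equal zero otherwise. Let $\zeta$ be the indicator of the top value $(C-H)/M$. For large $M$ the three values are strictly ordered. For small $\eta$ and $\epsilon$, this is therefore a step model with nondecreasing $b$.

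Set $\tau=\kappa\Phi(-M)$ and write $\gamma_h(\tau)=-Me_1+\theta/M$. At $\epsilon=\eta=0$, the first-order condition divided by $\Phi(-M)$ reads

$$\mathbb E\Big[W\Big\{\Phi(M)\frac{\Phi(-M+W'\theta/M)}{\Phi(-M)}+\Phi\Big(\frac{W'\theta}M-Z\Big)-\kappa\Big\}\Big]=0.$$

The left side is the gradient of a convex function of $\theta$. By Mills' ratio, it converges locally uniformly to the left side of (6) as $M\to\infty$. Its root therefore converges to $\theta_\kappa$.

Divide (5) by $\eta$, let $\eta\downarrow0$, and then let $M\to\infty$. Since $\phi(-M+y/M)/\phi(M)\to e^y$ locally uniformly and $\Phi(-M)/\phi(M)\to0$, the limit is

$$e^{-C}\,\frac{\mathbb E[\tilde T^2e^{W'\theta_\kappa+H}]}{\mathbb E[\tilde T^2e^{W'\theta_\kappa}]}.$$

At $\kappa=1$ the fraction equals $\mathbb E[\tilde T^2e^{2H}]/\mathbb E[\tilde T^2e^H]$. As $\kappa\to\infty$ it tends to $\mathbb E[\tilde T^2e^H]/\mathbb E\tilde T^2$. The second number is strictly smaller by the Cauchy–Schwarz inequality, because $H$ is nonconstant and $\mathbb E[\tilde T^2\mid W]>0$.

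Choose $\kappa$ large, then $M$ large, then $\eta$ small, and then $\epsilon$ small. This gives $b_h(\Phi(-M))>b_h(\kappa\Phi(-M))$. Lemma 4 transfers the strict inequality to a regular model. ∎

### A.4 Inference and fitted quantiles

**Proof of Corollary 3** Shifting the regressors makes them positive without changing slopes, so Theorems 1 and 5 of FGH apply. They state that $\sqrt n(\hat\beta_h(\tau)-\beta_h(\tau))$ is asymptotically centered normal, that the sandwich estimator of its covariance is consistent, and that

$$\beta_h(\tau)=\beta(\tau)-\tfrac12h^2D^{-1}\,\mathbb E\big[Xf^{(1)}(X'\beta(\tau)\mid X)\big]+o(h^2),\qquad D=\mathbb E\big[XX'f(X'\beta(\tau)\mid X)\big].$$

Under (L) and with constant $b$, Theorem 4(a) gives $b_h=b$. This proves the first claim.

If (L) fails, take $Z$, $j$ and $\mu_j$ as in the proof of Theorem 4(b). Let $Y=\varsigma\,\Phi^{-1}(U)$ with $\varsigma=1+\epsilon Z$. Let $T_\epsilon=\tilde T-W'\pi_\epsilon$, with $\pi_\epsilon$ chosen so that $\mathbb E[WT_\epsilon/\varsigma]=0$. For $\tau\ne1/2$, partitioned inversion shows that the $h^2$ term of $b_h(\tau)$ is a nonzero multiple of $\mathbb E[T_\epsilon/\varsigma^2]$.

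By minimality of $j$, we have $\mathbb E[W\tilde T/\varsigma]=O(\epsilon^{j-1})$, and so $\pi_\epsilon=O(\epsilon^{j-1})$. The identity $\varsigma^{-2}=(1-\epsilon Z)/\varsigma+\epsilon^2Z^2/\varsigma^2$ then yields

$$\mathbb E[T_\epsilon/\varsigma^2]=\epsilon^2\,\mathbb E[T_\epsilon Z^2/\varsigma^2]=(j-1)(-\epsilon)^j\mu_j+O(\epsilon^{j+1}).$$

This is nonzero for small fixed $\epsilon$. Hence $\sqrt n\,|b_{h_n}(\tau)|$ is of exact order $\sqrt n\,h_n^2$, which diverges, and coverage tends to zero. ∎

**Proof of Proposition 1** Let $w(T)=\mathbb E[\phi(X'\beta_h(\tau)-Y)\mid T]>0$ and $D_h=\mathbb E[XX'w(T)]$. As in FGH, differentiating the first-order condition gives $\partial_\tau\beta_h=D_h^{-1}\mathbb EX$. Inverting this $2\times2$ matrix,

$$\partial_\tau(1,z)\beta_h(\tau)=\frac{\mathbb E[(T-z)(T-\mu)w(T)]}{\det D_h}.$$

If $T\in\{z_0,\mu,z_1\}$, the integrand is nonnegative for every $z\in[z_0,z_1]$.

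Otherwise, after a change of sign of $T$ if needed, $\Pr(z_0<T\le z^*)>0$ for some $z^*<\mu$. Take the step model $Y=M(T-z_0)\operatorname{sign}(U-1/2)$. By symmetry $\beta_h(1/2)=0$, so $w(T)=\phi(M(T-z_0))$ at $\tau=1/2$. At $z=z_0$ the numerator is at most

$$-C_1\phi\big(M(z^*-z_0)\big)+C_2\phi\big(M(\mu-z_0)\big),$$

with $C_1,C_2>0$ independent of $M$. This is negative for large $M$. The fit at $z_0$ thus decreases strictly between two levels near $1/2$, and by Lemma 4 it does so in a regular model. ∎
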